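# RIDGE INCLUSION UNDER CONCAVE TRANSFORMATION: AN ELEMENTARY APPROACH

Claude

*Autonomous unpublished manuscript*

A manifold observed with noise can be estimated by the ridge of a density estimator. Yao and Zhai showed that composing the estimator with an increasing concave function can only remove ridge points, and so cannot increase the Hausdorff distance between the ridge and its projection onto the manifold. In this paper, we give a simpler proof of their theorem. First, we replace the two matrix lemmas of the existing proof, which rest on Ky Fan's principle and Weyl's theorem, by one dimension count and one inner product. Second, we obtain the accompanying gradient inequality in a stronger, coordinatewise form. Third, we examine their separate comparison of the local and global estimators, which holds for the error envelopes but fails for the errors themselves.

*Keywords and phrases:* Manifold fitting, Ridge estimation, Concave transformation, Rank-one modification.

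## 1. Introduction

High-dimensional observations often concentrate near a manifold $\mathcal M\subset\mathbb R^D$ of small dimension $d$. One way to recover $\mathcal M$ is to estimate the density and extract its ridge (Ozertem and Erdogmus, 2011; Genovese et al., 2014). The ridge may, however, contain points far from the data. Yao and Zhai (2021) deal with such points by replacing the estimated density $p$ with $f\circ p$, where $f$ is increasing and concave.

Their Theorems 4.7 and 4.9 justify this step by a ridge inclusion, a gradient inequality and a Hausdorff inequality. We take these together as the main theorem, in line with the sequel by Zhai, Chen and Yao (2023), which names the inclusion as its main result. We prove all three assertions at full strength. The source also compares its global estimator, SCRE, with a local version, $l$-SCRE, in its Theorem 3.5. The inequalities displayed there are false as stated, and Section 4 gives a counterexample and a valid weaker statement.

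### 1.1. *The Proof in a Nutshell.*

Fix a point, and let $g$ and $A$ be the gradient and Hessian of $p$. Up to a positive factor, the Hessian of $f\circ p$ is $B=A-tgg^T$ with $t\ge0$. Hence **$A$ and $B$ agree on every vector orthogonal to $g$.**

At a ridge point of $f\circ p$, the gradient is orthogonal to the span $N$ of the last $D-d$ eigenvectors of $B$. Passing from $B$ to $A$ changes nothing on $N$ and can only raise the quadratic form on $N^\perp$. So $N$ also carries the last $D-d$ eigenvalues of $A$, these eigenvalues are unchanged, and the point is on the ridge of $p$.

This already proves the inclusion when there are no ties among the eigenvalues. Lemma 3.1 uses the same observation to handle ties and points off the ridge.

### 1.2. *Main Contributions.*

1. We prove the main theorem from the spectral theorem alone, without an eigengap assumption.
2. We show that the gradient inequality holds along each of the last $D-d$ eigenvectors separately.
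3. We reduce the comparison of error envelopes in Theorem 3.5 of the source to a substitution, and show that it does not extend to the errors themselves.

### 1.3. *Notations.*

Table 1 collects the symbols. Throughout, $0\le d<D$.

TABLE 1. *Symbols*

| Symbol | Meaning |
|---|---|
| $H_p(x)$ | Hessian of $p$ at $x$ |
| $\lambda_k(H)$ | $k$-th largest eigenvalue of a symmetric matrix $H$ |
| $\Pi_H^\perp$ | Orthogonal projection onto the span of the last $D-d$ eigenvectors of $H$ |
| $\mathcal M$ | The manifold, or any nonempty closed subset of $\mathbb R^D$ |
| $\pi(x)$ | A point of $\mathcal M$ nearest to $x$ |
| $\mathcal M_S$ | The projection $\pi(S)$ of a set $S$ |

### 1.4. *Related Work.*

Ozertem and Erdogmus (2011) built the subspace-constrained mean shift on the Hessian of the log-density, which is the case $f=\log$. Log-density ridges were studied further by Genovese et al. (2014) and by Qiao and Yao (2026). Qiao (2023, Section 3.4.3) notes that the ridges of a density and of its logarithm coincide under suitable conditions.

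Yao and Zhai (2021) derive the general inclusion from two lemmas on $A=B+tgg^T$, with proofs in a supplement that we have not seen. The simplest complete proof known to us is that of Zhai, Chen and Yao (2023, Section 2), which uses the same two lemmas. The first compares the projections of $g$ by applying Ky Fan's principle,

$$\lambda_1(H)+\dots+\lambda_d(H)=\max_{U^TU=I_d}\operatorname{tr}(U^THU),$$

to both $A$ and $B$. The second puts $A$ in block form, diagonalizes the modified block, and uses Weyl's theorem to order the resulting eigenvalues. Our argument needs none of these steps.

Our ingredients are classical. The dimension count is the usual one behind eigenvalue interlacing (Horn and Johnson, 2013, Chapter 4). Testing $A-B$ between eigenspaces of $A$ and of $B$ is the starting point of Davis and Kahan (1970). The passage from the inclusion to the Hausdorff inequality is that of Zhai, Chen and Yao (2023), in condensed form.

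## 2. Manifold Estimation

### 2.1. *Ridge Definition.*

**DEFINITION 2.1.** Let $p$ be twice differentiable on an open set $\Omega\subset\mathbb R^D$. Its $d$-dimensional ridge is

$$R(p)=\{x\in\Omega:\ \Pi^\perp_{H_p(x)}\nabla p(x)=0,\ \ \lambda_{d+1}(H_p(x))<0\}.$$

**REMARK.** When eigenvalues tie, any ordered orthonormal eigenbasis may be used. We ask only that a matrix and its positive multiples receive the same basis. Without this convention, the inclusion could fail even for $f(y)=2y$.

### 2.2. *Error Measurement.*

Following the source, we measure the error of a set $S$ by $\operatorname{Haus}(S,\mathcal M_S)$, where

$$\operatorname{Haus}(S,S')=\max\Big\{\sup_{x\in S}\operatorname{dist}(x,S'),\ \sup_{y\in S'}\operatorname{dist}(y,S)\Big\}.$$

The value $+\infty$ is allowed, and an empty supremum is $0$.

## 3. Transformation of the Density

In this section, we state one matrix lemma and then the main theorem. Both are proved in Appendix A.

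### 3.1. *Rank-One Modification.*

Let $A$ and $B$ be real symmetric $D\times D$ matrices. Denote their eigenvalues by $\alpha_1\ge\dots\ge\alpha_D$ and $\beta_1\ge\dots\ge\beta_D$. Let $a_1,\dots,a_D$ and $b_1,\dots,b_D$ be any corresponding orthonormal eigenbases, and let $Q$ be the orthogonal projection onto $\operatorname{span}(b_1,\dots,b_d)$.

**LEMMA 3.1.** *Suppose that $A=B+tgg^T$ with $t>0$, and put $z=g-Qg$. Then*

(i) *$|\langle a_i,g\rangle|\le|\langle a_i,z\rangle|$ for every $i>d$;*

(ii) *if $z=0$, then $\alpha_{d+1}\le\beta_{d+1}$.*

**REMARK.** The earlier proof compares only the lengths of $\Pi_A^\perp g$ and $z=\Pi_B^\perp g$. Part (i) compares these vectors in every coordinate of the eigenbasis of $A$.

### 3.2. *Ridge Inclusion.*

**THEOREM 3.2** (Yao and Zhai, 2021, Theorems 4.7 and 4.9). *Let $p$ be twice differentiable on $\Omega$. Let $f$ be twice differentiable, with $f'>0$ and $f''\le0$ on the range of $p$. Then*

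(a) *for every $x\in\Omega$,*

$$\|\Pi^\perp_{H_p(x)}\nabla p(x)\|\le\|\Pi^\perp_{H_{f\circ p}(x)}\nabla p(x)\|;$$

(b) *$R(f\circ p)\subset R(p)$;*

(c) *$\operatorname{Haus}(R(f\circ p),\mathcal M_{R(f\circ p)})\le\operatorname{Haus}(R(p),\mathcal M_{R(p)})$.*

**REMARK.** The theorem covers the local estimator

$$\hat p_{r,h}(x)=\frac1{nh^D}\sum_{i:\,\|x-x_i\|\le r}K\Big(\frac{x-x_i}{h}\Big).$$

The source computes its derivatives at $x$ with the index set held fixed. Since (a) and (b) are pointwise, we may apply them at each $x$ to that fixed smooth sum, and (c) uses only (b). The same holds when $r$ is chosen by nearest neighbors.

## 4. *l*-SCRE vs SCRE

This section is independent of the proof of Theorem 3.2. SCRE uses all the observations, whereas $l$-SCRE uses those within distance $r$ of the current point.

In words, Theorem 3.5 of Yao and Zhai (2021) says that reducing the bias by a factor $\ell\in(0,1]$ reduces the optimized *upper bound* on the error by the factor $\ell^{(D+2)/(D+6)}$. Its displays assert the same relation between the *errors* of the two outputs:

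$$\operatorname{Haus}(\hat{\mathcal G}_{l\text{-SCRE}},\mathcal M_{\hat{\mathcal G}_{l\text{-SCRE}}})\le\ell^{\frac{D+2}{D+6}}\operatorname{Haus}(\hat{\mathcal G}_{\text{SCRE}},\mathcal M_{\hat{\mathcal G}_{\text{SCRE}}}),\tag{1}$$

and likewise for the average distance to $\mathcal M$. We treat the two readings in turn.

**PROPOSITION 4.1.** *For $c_0,c_1,c_2\ge0$ and $\ell\in(0,1]$, define the error envelope*

$$\nu_\ell(h)=\ell c_0h^2+c_1h^{-(D+2)/2}+c_2h^{-(D+4)/2}.$$

*Then $\inf_{h>0}\nu_\ell(h)\le\ell^{(D+2)/(D+6)}\inf_{h>0}\nu_1(h)$.*

**REMARK.** The constants $c_1$ and $c_2$ absorb $n^{-1/2}$ or $(\log n/n)^{1/2}$, so the gradient and Hessian envelopes of the source are covered together. The proposition compares the envelopes only. We do not reprove that they bound the ridge error, which requires regularity conditions such as those of Genovese et al. (2014).

**PROPOSITION 4.2.** *For $D=2$, $d=1$ and the Gaussian kernel, there are arbitrarily large samples, a radius $r$ and a starting point for which (1) and its average-distance version fail, for every $\ell\in(0,1]$ and every choice of the two bandwidths.*

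Appendix B proves both propositions.

## 5. Discussion

A concave transformation alters the rescaled Hessian only along the gradient, while the ridge conditions concern directions orthogonal to the gradient. This accounts for the inclusion, and explains why it needs no assumption on the kernel, the bandwidth or the sampling model.

Truncating the kernel has no such pointwise monotonicity. Proposition 4.2 rules out (1) as a statement about every sample. We make no claim about versions that hold in expectation or with high probability under further assumptions.

## APPENDIX A: PROOF OF THE MAIN THEOREM

### A.1. Proof of Lemma 3.1.

*The dimension count.* Put $W_k=\operatorname{span}(b_k,\dots,b_D)\cap g^\perp$. If $\dim W_k\ge D-d$, then $W_k$ shares a unit vector $w$ with the $(d+1)$-dimensional space $\operatorname{span}(a_1,\dots,a_{d+1})$. Since $w\perp g$,

$$\alpha_{d+1}\le\langle Aw,w\rangle=\langle Bw,w\rangle\le\beta_k.$$

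If $z=0$, then $b_{d+1},\dots,b_D$ are orthogonal to $g$, so we may take $k=d+1$. This proves (ii).

Part (i) is trivial for $d=0$, where $z=g$. For $d\ge1$ we may always take $k=d$, because intersecting with $g^\perp$ removes at most one dimension. Thus $\alpha_{d+1}\le\beta_d$.

*The inner product.* Let $a=a_i$ with $i>d$. The orthogonal projection $Q$ commutes with $B$, so

$$t\langle a,g\rangle\langle a,Qg\rangle=\langle(A-B)a,Qa\rangle=\alpha_i\|Qa\|^2-\langle BQa,Qa\rangle\le(\alpha_{d+1}-\beta_d)\|Qa\|^2\le0.$$

Substituting $Qg=g-z$ gives $\langle a,g\rangle^2\le\langle a,g\rangle\langle a,z\rangle$, which implies (i). ∎

### A.2. Proof of Theorem 3.2.

Fix $x$, and set

$$g=\nabla p(x),\qquad A=H_p(x),\qquad B=\frac{H_{f\circ p}(x)}{f'(p(x))},\qquad t=-\frac{f''(p(x))}{f'(p(x))}\ge0.$$

By the chain rule, $\nabla(f\circ p)(x)=f'(p(x))\,g$ and $A=B+tgg^T$. If $t=0$, the two projections and the two ridge conditions coincide at $x$. Suppose that $t>0$.

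(a) Squaring and summing Lemma 3.1(i) gives

$$\|\Pi_A^\perp g\|^2=\sum_{i>d}\langle a_i,g\rangle^2\le\sum_{i>d}\langle a_i,z\rangle^2\le\|z\|^2=\|\Pi_B^\perp g\|^2.$$

(b) If $x\in R(f\circ p)$, then $z=0$ and $\beta_{d+1}<0$. Part (a) gives $\Pi_A^\perp g=0$, and Lemma 3.1(ii) gives $\alpha_{d+1}<0$. Hence $x\in R(p)$.

(c) For every set $S$,

$$\operatorname{Haus}(S,\mathcal M_S)=\sup_{x\in S}\operatorname{dist}(x,\mathcal M).$$

Here "$\ge$" holds because $\mathcal M_S\subset\mathcal M$. For "$\le$", each point of either set belongs to a pair $(x,\pi(x))$ with $x\in S$, whose members are $\operatorname{dist}(x,\mathcal M)$ apart. The right side is monotone in $S$, so (c) follows from (b). ∎

## APPENDIX B: PROOFS FOR SECTION 4

### B.1. Proof of Proposition 4.1.

Let $\kappa=\ell^{(D+2)/(D+6)}$. The three terms of $\nu_\ell(\ell^{-2/(D+6)}h)$ are those of $\nu_1(h)$ multiplied by $\kappa$, $\kappa$ and $\ell^{(D+4)/(D+6)}\le\kappa$, respectively. Take the infimum over $h$. ∎

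### B.2. Proof of Proposition 4.2.

Both algorithms iterate

$$x\leftarrow x+\eta\,\Pi_J^\perp(c-x),\qquad c=\sum_iw_ix_i,$$

with a step size $\eta\in(0,1)$. The weights $w_i\propto\exp(-\|x-x_i\|^2/2h^2)$ sum to one over the observations in use. The matrix $J$ is $\sum_iw_i(x_i-x)(x_i-x)^T$, or $\sum_iw_i(x_i-c)(x_i-c)^T$ after the logarithmic transformation. In either case the Hessian is a positive multiple of $J-h^2I$, and the argument below applies to both.

Let $\mathcal M$ be the horizontal axis. Take equally many observations at each of the four points $(\pm3,\pm1)$, let $r=7/2$, and start from $(0,1)$.

Since $3<r<\sqrt{13}$, $l$-SCRE uses only $(\pm3,1)$. Thus $c=(0,1)$ and $J=\operatorname{diag}(9,0)$. The starting point is already a ridge point and does not move, so both error measures equal $1$.

For SCRE at a point $(0,y)$ with $0\le y\le1$, symmetry gives $c=(0,\tanh(y/h^2))$ and $J=\operatorname{diag}(9,s)$ with $s\le4$. Hence $\Pi_J^\perp$ is the vertical projection, and the update is

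$$y\leftarrow(1-\eta)y+\eta\tanh(y/h^2).$$

This map is increasing and sends $[0,1]$ into $[0,\rho]$, where $\rho=1-\eta+\eta\tanh(1/h^2)<1$. The iterates therefore decrease to a limit, and from the first update onward they lie in $[0,\rho]$. Both error measures for SCRE are thus strictly less than $1$, whatever bandwidths the two methods use. ∎
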